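\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
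\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rt}{{\bR^s}^\top}
\newcommand{\AS}{\mathrm{AS}}\newcommand{\NN}{\mathrm{NN}}
\newcommand{\hyb}{\mathrm{hyb}}\newcommand{\ad}{\mathrm{ad}}\newcommand{\inex}{\mathrm{inex}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the spectral bounds for the\\ Algebraic-Woodbury-GenEO preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Algebraic-Woodbury-GenEO (AWG) preconditioners of Gouarin and Spillane treat a symmetric positive definite matrix $\bA$ by correcting a preconditioner for a modified matrix $\bA_+$ on a second coarse space. This article gives a short proof of their spectral bounds for the projected, hybrid, additive and inexact variants, with the original constants. The hypotheses are also the original ones: $\bA_+-\bA$ is symmetric positive semi-definite, the preconditioner for $\bA_+$ is symmetric positive definite, and the second coarse space is computed exactly. The proof rests on one observation. The second coarse space is the range of $\bA^{-1}-\bA_+^{-1}$, and the exact coarse solver on this range dominates $\bA^{-1}-\bA_+^{-1}$.

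The bounds for the four GenEO preconditioners for $\bA_+$, which the original article takes from an abstract theory, are proved as well, and one of them is improved. They are read off chains of inequalities between one-level preconditioners. No stable splitting is used at either stage.
\end{abstract}

\noindent\textbf{Keywords:} preconditioner, domain decomposition, spectral coarse space, deflation, Loewner order

\noindent\textbf{AMS classification:} 65F08, 65F10, 65N55

\tableofcontents

\section{Introduction}

The problem behind this article is the linear system
\[
\bA\bx_*=\mathbf b,\qquad \bA\in\mathbb R^{n\times n}\text{ symmetric positive definite (spd)}.
\]
When it is solved by the conjugate gradient method with an spd preconditioner $\bH$, the iteration count can be estimated from an interval that contains the eigenvalues of $\bH\bA$. Our aim is to obtain such intervals for the AWG preconditioners \cite{GS} with as little work as possible.

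Spectral coarse spaces such as GenEO \cite{GenEO,SR,AGP,Sabs} put the spectrum of a two-level domain decomposition method under the control of the user. They are built from local symmetric positive semi-definite (spsd) pieces of $\bA$, which are generally unavailable after assembly. Several constructions avoid this requirement; see for instance \cite{AJ,HS}. The one in \cite{Sshort,GS} writes $\bA=\bA_+-\bA_-$, where $\bA_-$ is spsd and $\bA_+$ is a sum of known local spsd matrices. A GenEO preconditioner $\bH_2$ is built for $\bA_+$, and a second coarse space accounts for $\bA_-$.

The main result of Gouarin and Spillane is \cite[Theorem 8]{GS}, with its companion \cite[Theorem 7]{GS} for the inexact variant.\footnote{Statement numbers and comparisons refer to the 2021 arXiv versions of \cite{GS} and \cite{Sabs}.} It turns bounds for $\bH_2\bA_+$ into bounds for the AWG-preconditioned operators. In their proof, the second coarse space is identified through the Woodbury formula and an injectivity argument. The projected, hybrid and additive operators are then estimated one at a time, the last with the stable splitting lemma of abstract Schwarz theory \cite{TW}. The bounds for $\bH_2\bA_+$ are quoted from \cite{Sabs}, whose proofs also go through stable splittings.

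Here the argument is organized around the matrix $\bE:=\bA^{-1}-\bA_+^{-1}$, as follows.
\begin{itemize}
\item Projected and hybrid operators depend only on how the preconditioner compares with the exact inverse on residuals orthogonal to the coarse space (Lemma~\ref{lem:coarse}).
\item The second coarse space is $\range(\bE)$. On residuals orthogonal to it, $\bA^{-1}$ and $\bA_+^{-1}$ coincide. This gives the projected and hybrid AWG bounds.
\item The exact coarse solver on $\range(\bE)$ lies between $\bE$ and $\bA^{-1}$. This gives the additive AWG bound.
\item On residuals orthogonal to a GenEO space, $\bA_+^{-1}$ lies between the Neumann--Neumann preconditioner and a multiple of the Additive Schwarz one, and the local eigenproblems make these two comparable. This gives the bounds for $\bH_2\bA_+$.
\end{itemize}
The first three items are the whole proof of the main theorem. The fourth makes the analysis of the method independent of \cite{Sabs}.

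Several ingredients are known, and are proved again only for completeness. Lemma~\ref{lem:coarse} is a form of the relation between deflation and balancing due to Nabben and Vuik \cite{NV}. The two one-level estimates are the coloring argument \cite{TW} and Mandel's lower bound for balancing domain decomposition \cite{Mandel}. Comparing a local solver with both the Neumann--Neumann and the Additive Schwarz solvers, through two eigenproblems, is the approach of Agullo, Giraud and Poirel \cite{AGP} and of \cite{Sabs}; estimates restricted to projected residuals appear in \cite{SR,Sabs}. The bound for the inexact variant is obtained as in \cite{Sshort,GS}. What this article adds is the use of $\bE$ to derive the other AWG bounds, and a treatment of both coarse spaces by the same lemma, entirely in terms of residuals.

Section~\ref{sec:abstract} contains the general facts on coarse corrections. Section~\ref{sec:geneo} recalls the construction of $\bA_+$ and proves the GenEO bounds. The main theorem is stated and proved in Section~\ref{sec:awg}; its proof uses nothing beyond Section~\ref{subs:projected}. Section~\ref{sec:example} shows that its constants cannot be improved under its hypotheses.

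\section{Coarse corrections in the algebraic setting}
\label{sec:abstract}

\subsection{Notation}

The symbol $\lambda(\bF)$ stands for any eigenvalue of $\bF$, and $\bF^\dagger$ for its pseudo-inverse. The inner product $\langle\cdot,\cdot\rangle$ and the complement $V^\perp$ are Euclidean. For symmetric $\bF$ and $\bG$, we write ``$\bF\preceq\bG$ on $U$'' if $\langle\br,\bF\br\rangle\le\langle\br,\bG\br\rangle$ for all $\br\in U$, and we omit $U$ when it is the whole space.

Three textbook facts are used \cite[Chapter 7]{HJ}. Inversion reverses $\preceq$ on spd matrices. If $\bP$ is symmetric and $\bS$ is spd, the problem $\bP\by=\lambda\bS\by$ has an $\bS$-orthonormal basis of eigenvectors. If $\bH$ is symmetric and $\bM$ is spd, then
\begin{equation}
\label{eq:order}
\text{every }\lambda(\bH\bM)\text{ is in }[a,b]
\quad\Longleftrightarrow\quad
a\bM^{-1}\preceq\bH\preceq b\bM^{-1}.
\end{equation}

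\begin{definition}[Coarse corrections]
\label{def:coarse}
Let $\bM\in\mathbb R^{n\times n}$ be spd, let $\bH\in\mathbb R^{n\times n}$ be spsd, and let the columns of $\bZ$ be a basis of a subspace $V\subset\mathbb R^n$. Set
\[
\bQ:=\bZ(\bZ^\top\bM\bZ)^{-1}\bZ^\top,\quad
\bPi:=\bI-\bQ\bM,\quad
\bH_\hyb:=\bPi\bH\bPi^\top+\bQ,\quad
\bH_\ad:=\bH+\bQ,
\]
with $\bQ=\bzero$ if $V=\{\bzero\}$.
\end{definition}

The matrix $\bQ\bM$ is the $\bM$-orthogonal projection onto $V$. Hence, using \eqref{eq:order},
\begin{equation}
\label{eq:Q}
\bQ\bM\bQ=\bQ\qquad\text{and}\qquad\bzero\preceq\bQ\preceq\bM^{-1}.
\end{equation}

\subsection{Projected and hybrid operators}
\label{subs:projected}

\begin{lemma}
\label{lem:coarse}
In the setting of Definition~\ref{def:coarse}, let $0<a\le b$ and assume that
\[
a\bM^{-1}\preceq\bH\preceq b\bM^{-1}\quad\text{on }V^\perp .
\]
Then $\lambda(\bH\bM\bPi)\in[a,b]\cup\{0\}$ and $\lambda(\bH_\hyb\bM)\in[a,b]\cup\{1\}$.
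\end{lemma}

\begin{proof}
Take an $\bM$-orthonormal basis $\bX=[\bX_1|\bX_2]$ of $\mathbb R^n$ with $\range(\bX_2)=V$. In this basis, $\bPi$ has matrix $\diag(\bI,\bzero)$ and $\bH\bM$ has matrix $\bG:=\bX^{-1}\bH\bM\bX=(\bM\bX)^\top\bH(\bM\bX)$. The columns of $\bM\bX_1$ are $\bM^{-1}$-orthonormal and lie in $V^\perp$, so $a\bI\preceq\bG_{11}\preceq b\bI$. Since $\bPi^\top\bM=\bM\bPi$, the operators $\bH\bM\bPi$ and $\bH_\hyb\bM=\bPi(\bH\bM)\bPi+\bI-\bPi$ have matrices
\[
\begin{pmatrix}\bG_{11}&\bzero\\ \bG_{21}&\bzero\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\bG_{11}&\bzero\\ \bzero&\bI\end{pmatrix}.\qedhere
\]
\end{proof}

\subsection{Additive operator}

The next lemma serves only for the additive GenEO preconditioner in Section~\ref{sec:geneo}.

\begin{lemma}
\label{lem:additive}
Under the assumptions of Lemma~\ref{lem:coarse}, suppose that $\bH\preceq b\bM^{-1}$ on all of $\mathbb R^n$. Then $\lambda(\bH_\ad\bM)\in[a/(b+1),\,b+1]$.
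\end{lemma}

\begin{proof}
In the same basis, $\bH_\ad\bM$ has matrix $\bT:=\bG+\diag(\bzero,\bI)$. Now $\bzero\preceq\bG\preceq b\bI$, so $\bzero\preceq\bT\preceq(b+1)\bI$. If one of the two blocks is empty, then $\bT\succeq\min(a,1)\bI$, which suffices. Otherwise, every vector lies in a plane spanned by one unit vector from each block. On such a plane, the quadratic form of $\bT$ has matrix $\mathbf g+\diag(0,1)$, where $\mathbf g\in\mathbb R^{2\times2}$ is spsd and $g_{11}\ge a$. Its determinant is $\det\mathbf g+g_{11}\ge a$ and its larger eigenvalue is at most $b+1$. So its smaller eigenvalue is at least $a/(b+1)$.
\end{proof}

\section{The matrix $\bA_+$ and its GenEO preconditioners}
\label{sec:geneo}

All the objects in this section are those of \cite[Sections 2 and 3]{GS}.

\subsection{Construction of $\bA_+$}

Let $\Omega^1,\dots,\Omega^N$ be subsets that cover $\{1,\dots,n\}$, and let $\bR^s$ be the Boolean matrix that restricts a vector to $\Omega^s$. Sums over $s$ run from $1$ to $N$.

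\begin{assumption}[Partition of unity and splitting]
\label{ass:split}
Symmetric non-singular matrices $\bD^s$ and symmetric matrices $\bB^s$ are given such that
\[
\bI=\sum_s\Rt\bD^s\bR^s\qquad\text{and}\qquad\bA=\sum_s\Rt\bB^s\bR^s .
\]
\end{assumption}

In \cite{GS}, $\bD^s$ is the diagonal matrix of inverse multiplicities. If every pair $\{i,j\}$ with $A_{ij}\ne0$ lies in some $\Omega^s$, suitable $\bB^s$ result from sharing $A_{ij}$ equally among the subdomains that contain the pair.

\begin{definition}
Write $\bB^s=\bA^s_+-\bA^s_-$, where the spsd matrices $\bA_+^s$ and $\bA_-^s$ are the positive and negative parts in the spectral decomposition of $\bB^s$. Set $\bA_\pm:=\sum_s\Rt\bA^s_\pm\bR^s$. Let $\cN$ be the number of colors in a coloring of the subdomains such that $\bR^s\bA_+{\bR^t}^\top=\bzero$ whenever $s\ne t$ have the same color.
\end{definition}

The matrix $\bA_-$ is spsd, so $\bA_+=\bA+\bA_-$ is spd.

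\subsection{One-level preconditioners and local eigenproblems}

\begin{definition}
With the local matrices
\[
\bK^s_+:=\bR^s\bA_+\Rt,\qquad \bK^s:=\bR^s\bA\Rt,\qquad \bN^s:=(\bD^s)^{-1}\bA^s_+(\bD^s)^{-1},
\]
the two Additive Schwarz preconditioners and the Neumann--Neumann preconditioner are
\begin{gather*}
\bH^\AS_+:=\sum_s\Rt(\bK^s_+)^{-1}\bR^s,\qquad
\bH^\AS:=\sum_s\Rt(\bK^s)^{-1}\bR^s,\\
\bH^\NN:=\sum_s\Rt\bD^s(\bA^s_+)^\dagger\bD^s\bR^s .
\end{gather*}
\end{definition}

\begin{definition}[GenEO spaces]
For $\bP$ spsd, $\bS$ spd and $\tau>0$, let $Y(\tau,\bP,\bS)$ be the span of the solutions of $\bP\by=\lambda\bS\by$ with $\lambda<\tau$. For positive thresholds, set
\begin{align*}
V^0(\tau)&:=\sum_s\Rt Y(\tau,\bN^s,\bK^s_+),\\
V^0(\tau_\sharp,\tau_\flat)&:=\sum_s\Rt\big(Y(\tau_\flat^{-1},\bN^s,\bK^s)+Y(\tau_\sharp,\bK^s,\bK^s_+)\big).
\end{align*}
\end{definition}

\begin{lemma}
\label{lem:local}
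Let $\bP$ be spsd, $\bS$ spd and $\tau>0$, and let $\bP^-$ be a symmetric matrix with $\bP\bP^-\bP=\bP$. If $\bff\perp Y(\tau,\bP,\bS)$, then $\bff\in\range(\bP)$ and $\langle\bff,\bP^-\bff\rangle\le\tau^{-1}\langle\bff,\bS^{-1}\bff\rangle$.
\end{lemma}

\begin{proof}
Expand $\bff=\sum_kc_k\bS\by_k$ using an $\bS$-orthonormal eigenbasis, $\bP\by_k=\lambda_k\bS\by_k$. The coefficient $c_k=\langle\by_k,\bff\rangle$ vanishes if $\lambda_k<\tau$. Thus $\bff=\bP\bu$ with $\bu=\sum_{\lambda_k\ge\tau}(c_k/\lambda_k)\by_k$, and
\[
\langle\bff,\bP^-\bff\rangle=\langle\bu,\bP\bu\rangle=\sum_{\lambda_k\ge\tau}c_k^2/\lambda_k\le\tau^{-1}\sum_kc_k^2=\tau^{-1}\langle\bff,\bS^{-1}\bff\rangle.\qedhere
\]
\end{proof}

The lemma applies to $\bP=\bN^s$ with $\bP^-=\bD^s(\bA^s_+)^\dagger\bD^s$, and to $\bP=\bK^s$ with $\bP^-=(\bK^s)^{-1}$.

\subsection{Two-level preconditioners for $\bA_+$}

\begin{theorem}[GenEO bounds]
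\label{th:geneo}
Let Assumption~\ref{ass:split} hold and let $0<\tau_\sharp<1<\tau_\flat$. Let $\bH_2$ be given by Definition~\ref{def:coarse} with $\bM=\bA_+$ and the data in any row of the table below. Then $\lambda(\bH_2\bA_+)\in[\alpha,\beta]$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll|ll}
\bH&V&\text{correction}&\alpha&\beta\\\hline
\bH^\AS_+&V^0(\tau_\flat^{-1})&\text{hybrid}&1/\tau_\flat&\cN\\
\bH^\AS_+&V^0(\tau_\flat^{-1})&\text{additive}&1/((\cN+1)\tau_\flat)&\cN+1\\
\bH^\NN&V^0(\tau_\sharp)&\text{hybrid}&1&\cN/\tau_\sharp\\
\bH^\AS&V^0(\tau_\sharp,\tau_\flat)&\text{hybrid}&1/\tau_\flat&\cN/\tau_\sharp
\end{array}
\]
\end{theorem}

\begin{proof}
Concatenate the matrices $\Rt$ of one color into a matrix $\bZ$. Then $\bZ^\top\bA_+\bZ$ is block diagonal with spd blocks $\bK^s_+$. So the terms of that color in $\bH^\AS_+$ add up to $\bZ(\bZ^\top\bA_+\bZ)^{-1}\bZ^\top$, which is at most $\bA_+^{-1}$ by \eqref{eq:Q}. Summing over the colors gives
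\begin{equation}
\label{eq:color}
\bH^\AS_+\preceq\cN\bA_+^{-1}.
\end{equation}

Next, let $\br\in V^\perp$. Then $\bR^s\br$ is orthogonal to each local space $Y$ that subdomain $s$ contributes to $V$. By Lemma~\ref{lem:local}, $\bR^s\br\in\range(\bN^s)$, that is, $\bff^s:=\bD^s\bR^s\br\in\range(\bA^s_+)$. With $\bx:=\bA_+^{-1}\br$ and $\bw^s:=\bR^s\bx-(\bA^s_+)^\dagger\bff^s$, it follows that
\[
0\le\sum_s\langle\bw^s,\bA^s_+\bw^s\rangle
=\langle\bx,\bA_+\bx\rangle-2\langle\bx,\br\rangle+\langle\br,\bH^\NN\br\rangle
=\langle\br,(\bH^\NN-\bA_+^{-1})\br\rangle .
\]
This is the first link in each of the chains
\begin{align*}
&\bA_+^{-1}\preceq\bH^\NN\preceq\frac1\tau\bH^\AS_+\preceq\frac{\cN}{\tau}\bA_+^{-1}
&&\text{on }V^0(\tau)^\perp,\quad\tau\in\{\tau_\flat^{-1},\tau_\sharp\},\\
&\bA_+^{-1}\preceq\bH^\NN\preceq\tau_\flat\bH^\AS\preceq\frac{\tau_\flat}{\tau_\sharp}\bH^\AS_+\preceq\frac{\cN\tau_\flat}{\tau_\sharp}\bA_+^{-1}
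&&\text{on }V^0(\tau_\sharp,\tau_\flat)^\perp .
\end{align*}
The last link is \eqref{eq:color}. The middle links are Lemma~\ref{lem:local} for $\bff=\bR^s\br$, summed over $s$.

For each hybrid row, the chains show that $\alpha\bA_+^{-1}\preceq\bH\preceq\beta\bA_+^{-1}$ on $V^\perp$. Since $\alpha\le1\le\beta$, Lemma~\ref{lem:coarse} concludes. The additive row follows from \eqref{eq:color} and Lemma~\ref{lem:additive} with $a=1/\tau_\flat$ and $b=\cN$.
\end{proof}

\begin{remark}
Theorem~\ref{th:geneo} contains \cite[Theorems 3--5]{GS}. The lower bound in the additive row is $1/((1+2\cN)\tau_\flat)$ there, and the other constants are the same. The non-singularity of $\bH^\NN$ was not needed, so any symmetric non-singular partition of unity is allowed (compare \cite[Remark 3]{GS}).
\end{remark}

\section{AWG preconditioners for $\bA$}
\label{sec:awg}

\subsection{Definition and spectral bounds}

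The subdomains play no further role. Only the following is required.

\begin{assumption}
\label{ass:main}
The matrix $\bA$ is spd, $\bA_-$ is spsd and $\bA_+=\bA+\bA_-$. The matrix $\bH_2$ is spd, and $0<\alpha\le\beta$ are such that every eigenvalue of $\bH_2\bA_+$ is in $[\alpha,\beta]$.
\end{assumption}

\begin{definition}[AWG preconditioners \cite{GS}]
Let $n_-$ be the rank of $\bA_-$. Write $\bA_-=\bV_-\bL_-\bV_-^\top$, where $\bV_-$ has $n_-$ orthonormal columns and $\bL_-$ is diagonal and spd. Let the columns of $\bW$ be a basis of $\range(\bA_+^{-1}\bV_-)$. Set
\[
\bQ_3:=\bW(\bW^\top\bA\bW)^{-1}\bW^\top,\qquad
\bPi_3:=\bI-\bQ_3\bA,\qquad
\bC:=\bL_-^{-1}-\bV_-^\top\bA_+^{-1}\bV_- .
\]
The hybrid, additive and inexact AWG preconditioners are
\begin{gather*}
\bH_{3,\hyb}:=\bPi_3\bH_2\bPi_3^\top+\bQ_3,\qquad
\bH_{3,\ad}:=\bH_2+\bQ_3,\\
\bH_{3,\inex}:=\bH_2+\bA_+^{-1}\bV_-\bC^{-1}\bV_-^\top\bA_+^{-1}.
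\end{gather*}
\end{definition}

The last formula is a computable form of $\bH_2+\bA^{-1}-\bA_+^{-1}$. This is the Woodbury identity \cite{Woodbury}, and it takes two lines to check. The product $\bC\bL_-\bV_-^\top=\bV_-^\top(\bI-\bA_+^{-1}\bA_-)=\bV_-^\top\bA_+^{-1}\bA$ has rank $n_-$, so $\bC$ is invertible and $\bC^{-1}\bV_-^\top\bA_+^{-1}=\bL_-\bV_-^\top\bA^{-1}$. Therefore
\begin{equation}
\label{eq:woodbury}
\bH_{3,\inex}-\bH_2=\bA_+^{-1}\bA_-\bA^{-1}=\bA^{-1}-\bA_+^{-1}.
\end{equation}

\begin{theorem}[{AWG bounds, \cite[Theorems 7 and 8]{GS}}]
\label{th:main}
Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\bPi_3$ is an $\bA$-orthogonal projection with kernel $\range(\bA^{-1}\bV_-)$ and range $\Ker(\bA_-)$.
\item Every non-zero eigenvalue of $\bH_2\bA\bPi_3$ is in $[\alpha,\beta]$.
\item $\min(1,\alpha)\le\lambda(\bH_{3,\hyb}\bA)\le\max(1,\beta)$.
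\item $\min(1,\alpha)\le\lambda(\bH_{3,\inex}\bA)\le\max(1,\beta)$.
\item $\min(1,\alpha)\le\lambda(\bH_{3,\ad}\bA)\le\beta+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\bA\preceq\bA_+$, the matrix
\[
\bE:=\bA^{-1}-\bA_+^{-1}=\bA_+^{-1}\bA_-\bA^{-1}=\bA^{-1}\bA_-\bA_+^{-1}
\]
satisfies $\bzero\preceq\bE\preceq\bA^{-1}$. Its two factorizations show that $\range(\bW)=\range(\bE)=\range(\bA^{-1}\bV_-)$. The $\bA$-orthogonal complement of this space is $\Ker(\bV_-^\top)=\Ker(\bA_-)$, which proves (i).

By \eqref{eq:order}, the assumption on $\bH_2$ reads $\alpha\bA_+^{-1}\preceq\bH_2\preceq\beta\bA_+^{-1}$. The symmetric matrix $\bE$ vanishes on $\range(\bW)^\perp$, so on that space $\bA_+^{-1}$ may be replaced by $\bA^{-1}$. Lemma~\ref{lem:coarse} with $\bM=\bA$ and $V=\range(\bW)$ gives (ii) and (iii).

Finally, $\bQ_3\bA$ is a projection onto $\range(\bE)$, so $\bQ_3\bA\bE=\bE$. Together with \eqref{eq:Q}, this gives
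\[
\bE=(\bQ_3\bA)\,\bE\,(\bQ_3\bA)^\top\preceq(\bQ_3\bA)\,\bA^{-1}(\bQ_3\bA)^\top=\bQ_3\preceq\bA^{-1}.
\]
As $\bA^{-1}=\bA_+^{-1}+\bE$ with both terms spsd, we obtain
\begin{gather*}
\min(1,\alpha)\bA^{-1}\preceq\alpha\bA_+^{-1}+\bE\preceq\bH_2+\bE\preceq\beta\bA_+^{-1}+\bE\preceq\max(1,\beta)\bA^{-1},\\
\bH_2+\bE\preceq\bH_2+\bQ_3\preceq\beta\bA_+^{-1}+\bA^{-1}\preceq(\beta+1)\bA^{-1}.
\end{gather*}
By \eqref{eq:order} and \eqref{eq:woodbury}, these inequalities prove (iv) and (v).
\end{proof}

\subsection{Consequences}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:geneo}, take $\bH_2$, $\alpha$ and $\beta$ from any row of its table. The ratio of the extreme eigenvalues is at most $\beta/\alpha$ for $\bH_{3,\hyb}\bA$ and $\bH_{3,\inex}\bA$, and at most $(\beta+1)/\alpha$ for $\bH_{3,\ad}\bA$.
\end{corollary}

\begin{proof}
In each row $0<\alpha\le1\le\beta$, and $\bH_2$ is spd by \eqref{eq:order}. Apply Theorem~\ref{th:main}.
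\end{proof}

\begin{remark}
The proofs of (ii), (iii) and (v) use only the inclusion $\range(\bE)\subset\range(\bW)$. These bounds therefore persist if the second coarse space is enlarged in any way.
\end{remark}

\section{An example that shows sharpness}
\label{sec:example}

Let $n=2$, $0<\theta<1$ and $c\in\{\alpha,\beta\}$. Take $\bA=\bI$, $\bA_+=\diag(1,1/\theta)$ and $\bH_2=c\bA_+^{-1}$, so that Assumption~\ref{ass:main} holds. Then $\bQ_3=\diag(0,1)$, $\bE=\diag(0,1-\theta)$ and
\begin{align*}
\bH_2\bA\bPi_3&=\diag(c,0), & \bH_{3,\hyb}\bA&=\diag(c,1),\\
\bH_{3,\inex}\bA&=\diag(c,1-\theta+c\theta), & \bH_{3,\ad}\bA&=\diag(c,1+c\theta).
\end{align*}
The values $\alpha$ and $\beta$ occur for all four operators. The value $1$ occurs for the hybrid one, and is approached for the inexact and additive ones as $\theta\to0$. The value $\beta+1$ is approached for the additive one when $c=\beta$ and $\theta\to1$. So no endpoint in Theorem~\ref{th:main} can be improved in terms of $\alpha$ and $\beta$ alone. This concerns general $\bA_-$ and $\bH_2$; the specific choices of Section~\ref{sec:geneo} may behave better.

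\section{Conclusion}

The AWG bounds follow from two properties of $\bE=\bA^{-1}-\bA_+^{-1}$: it vanishes on residuals orthogonal to the second coarse space, and it is dominated by the exact solver on that space. The same restriction to orthogonal residuals yields the GenEO bounds for $\bA_+$, so the spectral analysis of the method needs only elementary linear algebra. As in the theory of \cite{GS}, the second coarse space is assumed to be exact. The effect of computing $\bW$ approximately, which is studied numerically there, is not covered by these results.

\end{document}
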